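\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\IO}{\mathrm{IO}}

\title{The Price of a Positional Bias:\\ Tight HBM Bounds for Fused Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positional biases can make attention cheaper by allowing it to be split into local blocks. We ask whether any algorithm can do better, measuring cost by accesses to GPU main memory (HBM). Known lower bounds, even without a bias, assume that the algorithm computes prescribed intermediate quantities. We prove unconditional bounds for every positional bias and for all \emph{fused} algorithms, meaning those that do not use HBM as scratch space. The algorithm may be randomized, may compute anything on chip, and must be accurate only to the working precision. Up to a logarithmic factor and an additive term linear in the context length, the optimal cost is that of the best hash function on query positions. For ALiBi and for unbiased attention the bounds are tight up to constants. In particular, the $\Theta(n^2d^2/M)$ cost of FlashAttention is optimal among fused algorithms. We also exhibit a bias for which the unfused positional LSH algorithm of Wolfson and Wagner is polynomially cheaper than every fused algorithm. Two further lower bounds, again for every bias, allow unrestricted scratch space.
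\end{abstract}

\section{Introduction}

The running time of attention on a GPU is largely determined by the traffic between the large, slow HBM and the small on-chip SRAM. With context length $n$, head dimension $d$ and SRAM size $M$, FlashAttention makes $\Theta(n^2d^2/M)$ HBM accesses \cite{fa1,fa2}. Wolfson and Wagner \cite{ww} showed how a positional bias can lower this cost. They write the ALiBi bias \cite{alibi} of bandwidth $\sigma$ as an average of block-diagonal masks obtained by hashing positions. With $s$ sampled masks, their algorithm makes $O(snd(1+d\sigma/M))$ accesses in expectation. They leave open how far the approach extends to other biases, and in which regimes it brings gains.

Both questions depend on what a given bias really costs. A lower bound has to account for at least three kinds of algorithms:
\begin{itemize}
\item \emph{Block algorithms}, which group the positions and evaluate attention locally;
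\item \emph{Sampling algorithms}, which evaluate only a few attention scores \cite{hyper,magicpig};
\item \emph{Algebraic algorithms}, such as the polynomial method, which evaluate none \cite{as}.
\end{itemize}
The strongest lower bound we know of, due to Saha and Ye \cite{sy}, assumes that every entry of $QK^\top$ is computed. It therefore does not apply to the last two kinds.

In this work we prove lower bounds that make no assumption about what is computed. We assume instead that the algorithm is \emph{fused}: it reads its input from HBM and writes its output there, and keeps everything else on chip. The forward pass of FlashAttention-2 \cite{fa2} has this form.

Our main result, Theorem~\ref{thm:main}, identifies the cost of every bias in this model. It is essentially optimal to hash the query positions into buckets that fit in SRAM, and to stream the relevant keys past each bucket. This settles the fused cost of ALiBi and of unbiased attention up to constant factors. It also yields a regime in which the multi-sample algorithm of \cite{ww} beats every fused algorithm by a polynomial factor.

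Technically, we use the method of Borodin and Cook \cite{bc} for time--space tradeoffs. The main step is to show that the Jacobian of attention with respect to the keys has many large minors, however its rows and columns are restricted. This is not automatic. The Jacobian is built from $d\times d$ blocks of rank one, and its $n^2d^2$ entries are controlled by only $O(nd)$ parameters. Our proof combines anti-concentration of polynomials with a symmetry of the Walsh--Hadamard transform.

\section{Our Results in Detail}\label{sec:results}

Logarithms are to base $2$, and $n$ is sufficiently large. Unless stated otherwise, $c,C>0$ are universal constants that may change between occurrences. We write $\norm{X}_{\max}=\max_{ij}|X_{ij}|$.

\textbf{Attention with bias.}
A \emph{bias} is any matrix $L\in[0,1]^{n\times n}$ in which every row has maximum $1$. This normalization loses no generality, and zero entries express causal and other masks. Given $Q,K,V\in\R^{n\times d}$ with rows $q_i,k_j,v_j$, the output is $T=PV$, where
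\[
P_{ij}=\frac{L_{ij}\exp(q_i^\top k_j)}{\sum_{j'}L_{ij'}\exp(q_i^\top k_{j'})}.
\]
The usual factor $1/\sqrt d$ is absorbed into $Q$. We always assume $\norm V_{\max}\le1$.

\textbf{Precision.}
For a precision parameter $p$, a word has $4p$ bits. Input entries are multiples of $2^{-2p}$ in $[-p,p]$, and all scores $q_i^\top k_j$ lie in $[-p,p]$. An output entry is \emph{correct} if its error is at most $2^{-p}$. Our standing assumptions for fused algorithms are
\begin{equation}\label{eq:standing}
C\log^2n\le d\le n,\qquad p\ge C\,\frac{\log^2n}{\log d},\qquad M\ge Cd .
\end{equation}
When $d=n^{\Omega(1)}$, they allow $O(\log n)$-bit words and inverse polynomial error.

\textbf{Fused algorithms.}
A fused algorithm has a state of $M$ words. In each step it either reads one input entry or writes one output entry. Each output entry is written once and is not read back. The next action and the state update may depend arbitrarily on the state, the word just read, the step number, the bias and a free random seed. Let $\IO(L)$ be the least worst-case number of steps of a fused algorithm that, on every input, gets all output entries correct with probability at least $2/3$. Clearly $\IO(L)\ge nd$.

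\textbf{Positional hashing.}
We view a set $G\subseteq[n]\times[n]$ as a bipartite graph between queries and keys, and write $N_G(I)$ for the set of keys adjacent to a set $I$ of queries. The \emph{hashing cost} of $G$ is
\[
\Phi_b(G)=\min_{\mathcal I}\sum_{I\in\mathcal I}\bigl(|I|+|N_G(I)|\bigr),
\]
where $\mathcal I$ ranges over partitions of the query positions into buckets of size at most $b$. Let $G_\lambda=\{(i,j):L_{ij}\ge2^{-\lambda}\}$, and put $G^-=G_{p/50}$ and $G^+=G_{5p}$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:standing} and let $b=\lfloor M/d\rfloor$. For every bias $L$,
\begin{equation}\label{eq:main}
\frac{c\,d\,\Phi_b(G^-)-nd^2}{\log n}\;\le\;\IO(L)\;\le\;C\,d\,\Phi_b(G^+).
\end{equation}
Furthermore, let $w\ge d$. Suppose that $G^-$ has a subgraph in which at least $n/2$ queries have degree $w$ and every key has degree at most $2w$. Then
\begin{equation}\label{eq:regular}
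\IO(L)\ge c\,\frac{nwd^2}{M}.
\end{equation}
\end{theorem}

The graphs $G^-$ and $G^+$ both consist of the entries of $L$ that are visible at precision $\Theta(p)$, and for binary masks they coincide. The upper bound is achieved by a deterministic algorithm whose memory accesses depend on positions alone. Thus, within the stated slack, a fused algorithm gains nothing from randomization, compression or content-dependent access. The lower bounds hold even when all scores are $O(\log n/\log d)$ in absolute value.

\begin{corollary}[ALiBi and FlashAttention]\label{cor:alibi}
Assume \eqref{eq:standing}. Let $L_{ij}=e^{-|i-j|/\sigma}$ with $\sigma\ge1$, with or without the causal mask, and let $w=\min\{n,\sigma p\}$. If $w\ge100d$ or $M\ge d^2$, then
\[
\IO(L)=\Theta\!\left(nd\left(1+\frac{wd}{M}\right)\right).
\]
The same holds with $w=n$ for every bias whose entries on and below the diagonal are at least $2^{-p/50}$.
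\end{corollary}

So the term $nd\cdot d\sigma/M$ in \cite{ww} is unavoidable for fused algorithms at this precision, and the optimal dependence on the error is logarithmic. The second statement covers unbiased attention, and it covers KERPLE \cite{kerple} once $p$ is a large enough multiple of $\log n$. For these, FlashAttention is optimal among fused algorithms throughout the range $Cd\le M\le nd$, provided $n\ge100d$.

The algorithm of \cite{ww} is not fused, since it writes one output per sampled mask and then combines them. For some biases this is a provable advantage. Identify the positions with the grid $[m]^s$. The \emph{axial bias} (cf.\ \cite{axial}) is the mean of $s$ masks, where the blocks of each mask are the lines parallel to one axis.

\begin{corollary}[positional LSH beats fusion]\label{cor:axial}
Assume \eqref{eq:standing}. Let $s\ge2$, $M=\Theta(md)$ and $d\le c\,m^{1-1/s}$. Running the algorithm of \cite{ww} on the $s$ axial masks computes axially biased attention with $O(snd)$ accesses, whereas
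\[
\IO(L)=\Omega\bigl(nd\,m^{1-1/s}/\log n\bigr).
\]
\end{corollary}

For $s=2$ the gap is a factor of $n^{1/4}/\log n$.

An algorithm with $W$ words of scratch space is a fused algorithm with memory $M+W$. Allowing unlimited scratch space meets a known barrier. A Boolean circuit of size $S$ can then be evaluated with $O(S)$ accesses, so a bound of $\omega(ndp)$ for unbiased attention would be a superlinear circuit lower bound for an explicit function. Our last two theorems avoid this barrier in two different ways.

\begin{theorem}[exact algorithms]\label{thm:exact}
Consider deterministic algorithms whose words are real numbers, which use real constants, $+,-,\times,\div,\exp,\ln$ and comparisons on chip, and which use HBM without restriction. If $L$ has $m$ nonzero entries, then for every $d\ge1$, computing $T$ exactly takes $\Omega(nd+m/M)$ accesses.
\end{theorem}

\begin{theorem}[running time]\label{thm:time}
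Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. For every $\delta>0$ there are $c,C>0$ with the following property. Take any sequence of biases, one for each $n$, and any efficiently computable $B=B(n)\in[C\log n,n]$. No randomized algorithm computes $T$ to entrywise error $c$ in time $O(|G_{cB}|^{1-\delta})$ on all inputs with $d=\lceil C\log n\rceil$ and scores in $[-B,B]$.
\end{theorem}

Evaluating attention on $G_{O(B)}$ achieves this error in time $O(d\,|G_{O(B)}|)$. So in this regime a bias saves a polynomial amount of time only by making entries negligible.

\section{What a Fused Algorithm Must Read}\label{sec:core}

This section proves Lemma~\ref{lem:interval}. It says that in any interval of time, all but $O(M)$ of the outputs written belong to queries whose keys, with few exceptions, were read in that same interval.

\subsection{The Hard Instances}

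Let $D$ be the largest power of two with $D\le d/2$. Let $\Gamma=\mathbb F_2^{\log D}$ and $\chi(a,u)=(-1)^{\langle a,u\rangle}$. Fix any coloring $\alpha:[n]\to\Gamma$ of the queries.

Let $t=\lceil2\log n/\log d\rceil$. We use three kinds of coordinates in the queries and keys, and set all remaining coordinates to zero. By \eqref{eq:standing} they fit in dimension $d$.
\begin{itemize}
\item \emph{Labels.} There are $t$ groups of $\lceil\sqrt d\rceil$ coordinates. Each query $i$ receives a distinct set $S_i$ with one coordinate from each group, which is possible since $d^{t/2}\ge n$. On these coordinates $q_i$ is the indicator of $S_i$. Key $j$ has entries $\ln y_{jg}$, with $y_{jg}\in[\frac12,1]$.
\item \emph{Scale.} On one coordinate every query has entry $1$, and key $j$ has entry $\ln\omega_{j0}$, with $\omega_{j0}\in[\frac12,1]$.
\item \emph{Perturbations.} On the coordinate indexed by $u\in\Gamma$, query $i$ has entry $\chi(\alpha_i,u)$ and key $j$ has entry $\rho z_{ju}/D$, where $\rho=2^{-\lceil p/2\rceil}$.
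\end{itemize}
The values are $v_{jl}=\omega_{jl}/\omega_{j0}$ for $l\in[D]$, with $\omega_{jl}\in[0,\frac12]$, and $v_{jl}=0$ for $l>D$.

The parameters $y,\omega$ will be fixed in Lemma~\ref{lem:generic}. The only random part of the input is $z$, whose entries are independent and uniform on $\{0,\rho,\dots,1-\rho\}$. The algorithm receives this instance rounded to multiples of $2^{-2p}$. Rounding leaves the perturbation entries unchanged and moves each output by $O(t2^{-2p})$.

From now on, an \emph{output} is a pair $(i,l)\in[n]\times[D]$, and its color is $\alpha_i$. Let $P$ and $T$ denote the attention weights and the output at $z=0$. Define
\[
H[(i,l),j]=P_{ij}(v_{jl}-T_{il}),\qquad A[(i,l),(j,u)]=H[(i,l),j]\,\chi(\alpha_i,u).
\]
Both matrices have entries in $[-1,1]$.

\begin{lemma}\label{lem:linear}
A correct value for the output $(i,l)$ determines $(Az)_{(i,l)}$ up to an additive $O(D\rho)$.
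\end{lemma}
\begin{proof}
The perturbation adds $\xi_j=\frac\rho D\sum_u\chi(\alpha_i,u)z_{ju}\in[-\rho,\rho]$ to the $j$-th score of row $i$. Consider the output when $x\xi$ is added, for $x\in[0,1]$. Its derivative at $x=0$ is $\frac\rho D(Az)_{(i,l)}$. Its second derivative is $\mathbb E[(v_{jl}-\mathbb Ev_{jl})(\xi_j-\mathbb E\xi_j)^2]$, with $j$ drawn from the perturbed weights, and this is at most $\rho^2$ in absolute value. Hence the output equals $T_{il}+\frac\rho D(Az)_{(i,l)}+O(\rho^2)$. The permitted error and the rounding error are also $O(\rho^2)$.
\end{proof}

\subsection{Large Minors from Matchings}

We use two elementary properties of determinants.

\begin{fact}\label{fct:det}
Let $X$ be an invertible $r\times r$ matrix with entries in $[-1,1]$.
\begin{enumerate}
\item Any $r'$ of its rows, or of its columns, contain an $r'\times r'$ minor of absolute value at least $|\det X|/r!$.
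\item If $z$ is uniform on $\{0,\rho,\dots,1-\rho\}^r$, then $\Pr[\norm{Xz-x}_\infty\le\kappa\rho]\le(2(\kappa+r)\rho)^r/|\det X|$ for all $x$ and $\kappa$.
\end{enumerate}
\end{fact}
\begin{proof}
The first item follows from the Laplace expansion. For the second, consider the disjoint cubes $z+[0,\rho)^r$ over all $z$ in the event. Their total volume is its probability, and $X$ maps them into a cube of side $2(\kappa+r)\rho$.
\end{proof}

To handle the softmax denominator, we add a row $(i,0)$ for each query and define
\[
F[(i,l),j]=L_{ij}\,\omega_{jl}\prod_{g\in S_i}y_{jg},\qquad l\in\{0,1,\dots,D\}.
\]
The entries of $F$ lie in $[0,1]$. With $Z_i=\sum_jF[(i,0),j]\le n$, we have for $l\ge1$
\begin{equation}\label{eq:FH}
F[(i,l),\cdot]=Z_i\,H[(i,l),\cdot]+T_{il}\,F[(i,0),\cdot].
\end{equation}
A \emph{matching} of size $m$ consists of distinct rows $(i_1,l_1),\dots,(i_m,l_m)$ of $F$ and distinct keys $j_1,\dots,j_m$, with $(i_e,j_e)\in G^-$ for all $e$.

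\begin{lemma}\label{lem:generic}
Let $\pi=2^{-p/50}n^{-51(t+1)}$. The parameters $y,\omega$ can be chosen so that, for every matching of every size $m$, its rows and keys contain a square submatrix of $F$ with size at least $0.9m$ and determinant at least $\pi^m$ in absolute value.
\end{lemma}
\begin{proof}
Draw all parameters independently and uniformly from their intervals, each of which has length $\frac12$. Fix a matching. We reveal the parameters of $j_1,j_2,\dots$ in order and accept some of the matched pairs, keeping the submatrix on the accepted pairs invertible. Adding pair $e$ multiplies the determinant by the Schur complement
\[
f=F[(i_e,l_e),j_e]-\sum_{e'\text{ accepted}}\beta_{e'}F[(i_{e'},l_{e'}),j_e],
\]
where the coefficients $\beta_{e'}$ depend only on earlier keys. We accept $e$ if $|f|\ge\pi$.

As a function of the parameters of $j_e$, the polynomial $f$ is multilinear and homogeneous of degree $t+1$. Distinct rows of $F$ contribute distinct monomials. So the monomial $x_1\cdots x_{t+1}$ of row $(i_e,l_e)$ has coefficient $L_{i_ej_e}\ge2^{-p/50}$. Condition on the variables outside this monomial, and let
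\[
f_h=\frac{\partial^{\,t+1-h}f}{\partial x_{h+1}\cdots\partial x_{t+1}},\qquad 0\le h\le t+1 .
\]
Then $f_0=L_{i_ej_e}$ and $f_{t+1}=f$. Moreover, $f_h$ depends only on $x_1,\dots,x_h$ and is affine in $x_h$ with slope $f_{h-1}$. Thus $\Pr[|f_h|<n^{-51}|f_{h-1}|]\le4n^{-51}$. Whatever happened earlier, pair $e$ is therefore rejected with probability at most $4(t+1)n^{-51}\le n^{-50}$.

It follows that more than $m/10$ pairs are rejected with probability at most $2^mn^{-5m}$. There are at most $n^{3m}$ matchings of size $m$, and $\sum_{m\ge1}(2n^{-2})^m<1$.
\end{proof}

We fix such parameters for the rest of the proof.

\subsection{Minors on Unread Entries}

The algorithm chooses which entries of $z$ to read, and we need a large minor of $A$ that avoids them. Let $U\subseteq[n]\times\Gamma$ be the set of unread entries. Call a key \emph{fresh} if at least $D/2$ of its entries are in $U$.

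\begin{definition}
A \emph{witness} is a set of outputs in which each output $(i,l)$ is assigned two fresh $G^-$-neighbors of $i$, so that outputs of the same color are assigned disjoint pairs of keys.
\end{definition}

A key may be used once for each color. This is how its $D$ words each contribute to the bound.

\begin{lemma}\label{lem:minor}
Given a witness of size $r$, the matrix $A$ has a square submatrix of size at least $2r/5$, with rows in the witness and columns in $U$, whose determinant is at least $2^{-pr/25}n^{-O(tr)}$ in absolute value.
\end{lemma}
\begin{proof}
\textbf{One color.}
Suppose the witness has $r_a$ outputs of color $a$, belonging to $n_a\le r_a$ queries. Match each of these outputs to its first key. For each of the $n_a$ queries $i$, match the row $(i,0)$ to the second key of one of its outputs. This is a matching of size $r_a+n_a\le2r_a$. Lemma~\ref{lem:generic} gives a minor of $F$ with size at least $n_a+4r_a/5$ and absolute value at least $\pi^{2r_a}$.

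Expand its rows by \eqref{eq:FH}, and keep the largest of the at most $2^{r_a}$ resulting determinants. Since it is nonzero, it contains at most one multiple of each row $F[(i,0),\cdot]$. So at least $4r_a/5$ of its rows have the form $Z_iH[(i,l),\cdot]$. All its entries lie in $[-1,1]$. Apply Fact~\ref{fct:det}(1) to these rows, and divide each by $Z_i\le n$. We obtain a minor of $H$, on outputs of color $a$ and on fresh keys, with size at least $4r_a/5$ and absolute value at least $\pi^{2r_a}n^{-O(r_a)}$.

\textbf{All colors.}
By orthogonality of characters,
\[
\widehat A[(i,l),(j,a)]:=\frac1D\sum_{u\in\Gamma}\chi(a,u)\,A[(i,l),(j,u)]=\mathbf 1\{\alpha_i=a\}\,H[(i,l),j].
\]
So the minors found for the different colors form a block-diagonal submatrix of $\widehat A$. Its size is $r'\ge4r/5$, and its determinant is at least $\pi^{2r}n^{-O(r)}$ in absolute value. Each of its columns is a signed average of columns of $A$. By multilinearity, some $r'$ distinct columns $(j,u)$ of $A$, all with $j$ fresh, give a minor on the same rows that is at least as large.

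\textbf{Avoiding the entries that were read.}
For $x\in\Gamma$, replace every column $(j,u)$ of this minor by $(j,u+x)$. This multiplies row $(i,l)$ by $\chi(\alpha_i,x)=\pm1$, so the absolute value of the determinant is unchanged. For uniform $x$, each column lands in $U$ with probability at least $\frac12$. Choose $x$ for which at least $r'/2$ columns do, and apply Fact~\ref{fct:det}(1) to them.
\end{proof}

\subsection{From Minors to Intervals of Time}

Take an optimal fused algorithm, with $\tau=\IO(L)$ steps. The naive algorithm shows that $\tau\le n^4$. Fix a seed for which the algorithm succeeds with probability at least $2/3$ over $z$.

\begin{lemma}\label{lem:interval}
There is an input on which every interval of the run has the following property. If the interval has $h$ steps, then there are
\begin{itemize}
\item a set $J$ of at most $2h/D$ keys,
\item sets of keys $E_a$ for $a\in\Gamma$, with $\sum_a|E_a|\le100M$, and
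\item at most $50M$ exceptional outputs,
\end{itemize}
such that for every other output $(i,l)$ written in the interval, query $i$ has at most one $G^-$-neighbor outside $J\cup E_{\alpha_i}$.
\end{lemma}
\begin{proof}
Fix a starting step, a starting state and a length. Running the algorithm from there defines a decision tree on $z$. A leaf determines the unread set $U$ and the values written. Call the leaf \emph{bad} if its written outputs contain a witness of size $r\ge50M$.

Conditioned on reaching a given leaf, the entries of $z$ in $U$ are independent and uniform. For a bad leaf, take the submatrix from Lemma~\ref{lem:minor}, and condition also on all entries of $z$ outside its columns. By Lemma~\ref{lem:linear} and Fact~\ref{fct:det}(2), the probability that all written values are correct is at most
\[
(n^3\rho)^{2r/5}\cdot2^{pr/25}n^{O(tr)}\le2^{-pr/5+pr/25}\,n^{O(tr)}\le2^{-pr/10}\le2^{-5pM}.
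\]
The second inequality uses $p\ge Ct\log n$, which follows from \eqref{eq:standing}.

There are at most $n^82^{4pM}$ decision trees. So with probability greater than $2/3$, none of them reaches a bad leaf with all its values correct. Hence there is a $z$ on which the algorithm succeeds and no interval of its run ends at a bad leaf.

Given an interval of this run, let $J$ be the set of keys that are not fresh. Each had more than $D/2$ entries read in the interval, so $|J|\le2h/D$. Take a maximal witness among the outputs written, and declare its fewer than $50M$ outputs exceptional. Let $E_a$ consist of the keys assigned to its outputs of color $a$. Any other output with two neighbors outside $J\cup E_{\alpha_i}$ could be added to the witness.
\end{proof}

\section{Counting HBM Accesses}\label{sec:count}

We now deduce Theorem~\ref{thm:main} and its corollaries.

\paragraph{The upper bound in \eqref{eq:main}.}
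The entries outside $G^+$ carry total attention weight at most $n2^{-5p}e^{2p}\le2^{-p}/8$ in each row. Dropping them changes the output by at most $2^{-p}/4$. Take a partition attaining $\Phi_b(G^+)$. For each bucket $I$, load its queries and stream the keys and values in $N_{G^+}(I)$, accumulating the numerators and denominators. Then write the outputs. Arithmetic with $O(p)$ bits suffices, so each query occupies $O(d)$ words. After splitting every bucket into $O(1)$ pieces, the computation fits in SRAM. The cost is $O(d\,\Phi_b(G^+))$.

\paragraph{The lower bound in \eqref{eq:main}.}
Take any coloring and the run from Lemma~\ref{lem:interval}. We extract a partition of the queries from this run.

We first partition the $nD$ outputs into \emph{batches}, in rounds. Suppose that at least $100M$ outputs remain. Cut the run into disjoint intervals that each write exactly $100M$ remaining outputs, ignoring the leftover. In each interval, the non-exceptional ones among these outputs form a batch and are removed. The batch has between $50M$ and $100M$ outputs. By Lemma~\ref{lem:interval}, their queries have at most $2h/D+200M$ neighbors in total, where $h$ is the length of the interval.

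Each round removes at least a quarter of the remaining outputs, so there are $O(\log n)$ rounds. They produce at most $nD/(50M)$ batches. The fewer than $100M$ outputs left at the end form one more batch, which has at most $n$ neighbors. The numbers of neighbors of all batches therefore sum to
\[
O\!\left(\frac{\tau\log n}{D}+nD\right).
\]

Now pick $l\in[D]$ uniformly, and hash query $i$ to the batch that contains $(i,l)$. A batch receives at most $100M/D=O(b)$ queries in expectation. Splitting them into buckets of size at most $b$ gives $O(1)$ buckets per batch in expectation. Hence $\Phi_b(G^-)=O(\tau\log n/D+nD)$. Since $D=\Theta(d)$, this is the claimed bound.

\paragraph{The bound \eqref{eq:regular}.}
We work in the given subgraph, and choose the coloring $\alpha$ uniformly at random. Call an edge $(i,j)$ \emph{crowded} if $j$ has at least $16w/D$ other neighbors of color $\alpha_i$. By Markov's inequality this has probability at most $\frac18$. So a query of degree $w$ has more than $w/2$ crowded edges with probability at most $\frac14$. We can thus fix $\alpha$ and a set $R$ of at least $n/4$ queries, each with at least $w/2$ uncrowded edges. Since $w\ge D$, a key has at most $17w/D$ uncrowded edges to queries of any one color. These queries have at most $17w$ outputs.

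Take the run from Lemma~\ref{lem:interval} for this coloring. Cut it into intervals that each write exactly $15000M$ outputs of queries in $R$, and consider one interval. Count the pairs formed by an output $(i,l)$ and an uncrowded edge from $i$ into $E_{\alpha_i}$. There are at most $100M\cdot17w$ such pairs, while at least $14950M$ of the outputs are non-exceptional. So some non-exceptional output belongs to fewer than $w/8$ pairs. Its query has at least $w/2-w/8-1\ge w/4$ neighbors in $J$, and hence the interval has at least $wD/8$ steps.

There are at least $\lfloor nD/(60000M)\rfloor$ intervals. If this number is positive, then \eqref{eq:regular} follows. Otherwise $nwd^2/M=O(wd)$, and \eqref{eq:regular} follows from $\IO(L)\ge nd$. This completes the proof of Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:alibi}]
All pairs in $G^+$ have $|i-j|\le4w$. Buckets of consecutive positions give $\Phi_b(G^+)=O(n+nw/b)$, which proves the upper bound. The graph $G^-$ contains all pairs with $0\le i-j<\lfloor w/100\rfloor$. If $w\ge100d$, apply \eqref{eq:regular} to this subgraph. If $w<100d$ and $M\ge d^2$, the claimed bound is just $\Theta(nd)$.
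\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:axial}]
Attention within one line costs $O(md+m^2d^2/M)=O(md)$ accesses, so each mask costs $O(nd)$. Combining the $s$ outputs with their normalizers, as in \cite[Section 5]{ww}, costs $O(snd)$.

For the lower bound, all nonzero entries of $L$ are at least $1/s$ and so lie in $G^-$. By the Loomis--Whitney inequality, every bucket $I$ meets at least $|I|^{1-1/s}$ lines parallel to some axis. Since $|I|\le b=O(m)$, we get
\[
|N_{G^-}(I)|\ge m|I|^{1-1/s}=\Omega\bigl(|I|\,m^{1-1/s}\bigr).
\]
Thus $\Phi_b(G^-)=\Omega(nm^{1-1/s})$. The assumption on $d$ lets us absorb the term $nd^2$ in \eqref{eq:main}.
\end{proof}

\section{Generality: Scratch Space, Time and Precision}\label{sec:general}

Theorem~\ref{thm:main} assumes fusion and high precision. This section examines what remains true without them.

\subsection{Exact Algorithms with Scratch Space}

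We use the following theorem of Ax \cite{ax}. If analytic functions $y_1,\dots,y_r$ on a ball are linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree over $\mathbb C$ at least $r$ plus the rank of their Jacobian. The first step below is a version of Risch's structure theorem \cite{risch}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The algorithm has countably many finite execution paths, so one of them is followed on a set of inputs of positive measure. Let $x_0$ be a density point of that set. The straight-line program along this path is analytic on a ball around $x_0$. It agrees with attention on a subset of positive measure, and hence on the whole ball.

\textbf{The scores must appear.}
Let $Y$ list the $N=3nd$ input variables, followed in program order by the argument of every $\exp$ and the value of every $\ln$. Let $r$ be the dimension of its $\mathbb Q$-span modulo constants. The field $\mathcal K=\mathbb C(Y,e^Y)$ contains all computed values and is closed under partial derivatives.

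The transcendence degree of $\mathcal K$ is at most $N+r$. Indeed, the inputs contribute $2N$ to it and $N$ to $r$. For each later $y$, one of $y$ and $e^y$ already lies in the field generated so far, so the degree grows by at most one. It does not grow if $y$ is in the span of its predecessors.

Since $P_{ij}=\partial T_{i1}/\partial v_{j1}$, every $P_{ij}$ lies in $\mathcal K$. Fix a key $j(i)$ with $L_{i,j(i)}=1$ for each query. For each other $j$ with $L_{ij}>0$, let $\psi_{ij}=q_i^\top(k_j-k_{j(i)})$. Both $\psi_{ij}$ and $e^{\psi_{ij}}$ lie in $\mathcal K$. If $\psi_{ij}$ were outside the span of $Y$ modulo constants, Ax's theorem would give transcendence degree at least $N+r+1$. So it is in the span.

\textbf{Counting dimensions.}
The $m-n$ functions $\psi_{ij}$ have linearly independent Hessians. Hence the Hessians at $x_0$ of the members of $Y$ span a space of dimension at least $m-n$.

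Suppose the program makes $\tau$ accesses, and cut it into at most $\tau/M+1$ segments of at most $M$ accesses each. Every value in a segment is an analytic function of $2M$ quantities $u_1,\dots,u_{2M}$, namely the initial contents of SRAM and the words loaded. By the chain rule, its Hessian at $x_0$ lies in the span of the matrices $\nabla^2u_a$ and $\nabla u_a\nabla u_{a'}^\top+\nabla u_{a'}\nabla u_a^\top$. This span has dimension at most $5M^2$. Therefore $m-n\le5M(\tau+M)$.

We also have $\tau\ge nd$. If $M\le\tau$, these give $\tau=\Omega(m/M)$. If $M>\tau$, then $m/M\le n\le\tau$.
\end{proof}

\subsection{Running Time}

Rubinstein \cite{rub} proved the following under SETH. For every $\delta'>0$ there is $\varepsilon>0$ such that, given two sets of $n$ binary vectors of dimension $O(\log n)$, approximating their minimum Hamming distance within a factor $1+\varepsilon$ requires time $\Omega(n^{2-\delta'})$.

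Distances below a small constant fraction of the dimension can be found exactly in time $O(n^{3/2})$ by enumerating Hamming balls. So for $\delta'<\frac12$ there is $\gamma>0$ for which the same bound holds for an additive problem: given $X,Y\subseteq\{\pm1\}^d$ of size $n$, with $d=O(\log n)$, estimate $\mu=\max_{x\in X,y\in Y}x^\top y/d$ to within $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We may assume $\delta<1$. Take $\gamma$ for $\delta'=\delta/3$, set $c=\gamma/8$, and let $m=|G_{cB}|\ge n$. Suppose an algorithm runs in time $O(m^{1-\delta})$. Taking entrywise medians of $O(\log n)$ runs makes its failure probability at most $n^{-4}$.

Group the queries by their degree in $G_{cB}$, rounded down to a power of two. This gives powers of two $a,a'\le n$ with $aa'=\Omega(m/\log n)$, such that at least $a$ queries have degree at least $a'$. Split $X$ into parts of size at most $a$, and $Y$ into parts of size at most $a'$. For each pair of parts, label each query $i$ with a uniformly random $x_i$ from the first part and each key $j$ with a uniformly random $y_j$ from the second, all independently. Compute attention on
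\[
q_i=\frac Bd\,x_i,\qquad k_j=v_j=y_j,
\]
padding with zeros if needed. The output gives each $\mu_i=\sum_jP_{ij}\,x_i^\top y_j/d$ to within $c$, and always $\mu_i\le\mu$.

Consider the parts that contain an optimal pair $(x,y)$. With probability at least $1-1/e$, some query $i$ of degree at least $a'$ gets the label $x$. Given this, with probability at least $1-1/e$ one of its neighbors gets the label $y$. In that case the keys with $x^\top y_j/d\le\mu-\gamma/4$ have total weight at most $n2^{cB}e^{-\gamma B/4}\le1/n$ in row $i$. Hence $\mu_i\ge\mu-\gamma/4-2/n$. After $O(1)$ repetitions, the largest estimate is within $\gamma$ of $\mu$ with probability at least $0.9$.

There are $O(n^2\log n/m)$ pairs of parts. Preparing an input takes about as long as writing an output, so the total time is $n^2m^{-\delta}\log^{O(1)}n\le n^{2-2\delta/3}$. The reduction need not know $a$ and $a'$. It tries all $O(\log^2n)$ choices, stops each at this time limit, and returns the largest estimate seen. This takes time $O(n^{2-\delta/2})$, a contradiction.
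\end{proof}

\subsection{Low Precision}

Some assumption on the precision is necessary in Theorem~\ref{thm:main}. At constant error, importance sampling in the style of \cite{hyper,magicpig} allows larger buckets.

\begin{proposition}\label{prop:low}
Let $B\ge1$ and $\varepsilon\in[1/n,1]$, and suppose $\norm{q_i}_2\norm{k_j}_2\le B$ for all $i,j$. Let $\lambda=C(B+\log n)$, and suppose $b'=\lfloor cM/((B^2+\varepsilon^{-2})\log n)\rfloor\ge1$. A fused algorithm achieves entrywise error $\varepsilon$ with high probability using $O(d\,\Phi_{b'}(G_\lambda)+nd\,\varepsilon^{-2}\log n)$ accesses.
\end{proposition}
\begin{proof}
Dropping the entries outside $G_\lambda$ costs at most $\varepsilon/2$. A Johnson--Lindenstrauss projection to dimension $O(B^2\log n)$ preserves all scores to within $\pm1$ with high probability. For each bucket, store only the projected queries. Stream the neighboring keys, projecting each as it arrives. By weighted reservoir sampling, keep for each query $O(\varepsilon^{-2}\log n)$ independent key indices, drawn from the attention weights defined by the projected scores.

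Then process the queries one at a time, rereading each together with its sampled keys and values. Weight each sample by the exponential of its true score minus its projected score, and output the weighted mean of the values. The ratio of the expected numerator to the expected denominator is the truncated output. The weights lie in $[1/e,e]$, so Hoeffding's inequality bounds the remaining error by $\varepsilon/2$.
\end{proof}

For ALiBi with constant $\varepsilon$ and polylogarithmic $B$, the cost is $nd(1+\sigma/M)\log^{O(1)}n$. Up to logarithms, this saves a factor of $d$ in the second term of Corollary~\ref{cor:alibi}.

\section{Related Work}

Dao et al.\ \cite{fa1} observed that their bound cannot be improved for all $M$ at once, since it equals the input size when $M=\Theta(nd)$. They asked for lower bounds in terms of $M$. Saha and Ye \cite{sy} proved $\Omega(n^2d^2/M)$ for $M\ge d^2$, allowing scratch space and fast matrix multiplication but requiring the entries of $QK^\top$ to be computed. For $M<d^2$ they achieve $O(n^2d/\sqrt M)$ by storing the attention matrix. Corollary~\ref{cor:alibi} shows that this improvement needs scratch space. Li et al.\ \cite{li} treat the backward pass and sparse attention in the pebble game of Hong and Kung \cite{hk}. Papp, Sobczyk and Zouzias \cite{psz} analyze the I/O cost of the polynomial method. These bounds concern prescribed computations, so their models are incomparable with ours.

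The framework of Lemma~\ref{lem:interval} is due to Borodin and Cook \cite{bc}. Yesha \cite{yesha} and Abrahamson \cite{abr} applied it to linear maps through ranks of submatrices. Averaging over translations, as in Lemma~\ref{lem:minor}, is familiar from uncertainty principles for codes with transitive symmetry. The quantity $\Phi_b$ is a form of the hypergraph partitioning objective used in sparse linear algebra \cite{ca,bdks}, where it measures communication for classical multiplication algorithms. Here it bounds arbitrary fused algorithms.

Conditional time lower bounds for attention appear in \cite{keles,as,haverbeck}. Keles et al.\ \cite{keles} also treat sliding windows, and Alman and Song \cite{as} also reduce from \cite{rub}. What Theorem~\ref{thm:time} adds is a random labeling that makes the reduction work for every bias.

\section{Conclusions and Limitations}

For fused attention at working precision, the HBM cost of a positional bias is governed by how well its positions can be hashed. This determines the cost of ALiBi and of unbiased attention up to constants. It also shows that combining several positional LSH masks through HBM can be polynomially cheaper than any fused computation.

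For general biases, \eqref{eq:main} loses a factor of $\log n$ and an additive $nd^2$. Its two sides also use different thresholds, which matters for biases with many entries between $2^{-5p}$ and $2^{-p/50}$. We do not prove that FlashAttention is optimal when scratch space is unrestricted: Theorem~\ref{thm:exact} gives the right dependence on $n$ and $M$ but misses the factor $d^2$. We also have no matching lower bound for Proposition~\ref{prop:low}. Finally, our results are worst-case and asymptotic, with large constants, and we ran no experiments.

\section*{AI Use Statement}
This paper, including its proofs, was produced by an AI system. The proofs have not been independently checked.

\end{document}
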